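\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}

\DeclareMathOperator{\Rev}{Rev}
\DeclareMathOperator{\TC}{TC}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Ex}{\mathbf{E}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\hD}{\widehat{\mathcal{D}}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{The Complexity of Revenue Maximization from Samples\\ under Bounded Total Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
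\maketitle

\begin{abstract}
How many samples does a seller need when the values of her $m$ items are correlated? We answer in terms of a bound $K$ on the total correlation of the prior, with no assumption on the form of the dependence. Take one unit-demand buyer with values in $[0,1]$, and fix a small $\eps$ and any $K\ge\eps^{-6}$. As $m$ grows, the number of samples needed to come within $\eps$ of the optimal revenue is $m^{\Theta(\eps^{-2}\log K)}$, and so is the number of bits needed to describe the auction. If $K$ may depend on $m$, both quantities are polynomial exactly when $K=O(1)$, and are $2^{o(m)}$ exactly when $K=o(m)$. The polynomial upper bound extends to $\eps$-Bayesian incentive compatible auctions for many independent constrained-additive bidders whose total welfare is at most $1$. Our upper bounds are information-theoretic. They hold even though the prior itself takes exponentially many samples to learn.
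\end{abstract}

\section{Introduction}

A nearly optimal multi-item auction can be learned from polynomially many samples if the item values are independent, and may require exponentially many if they are not. This paper measures how the cost rises with the amount of dependence.

\subsection{Background}

A seller has $m$ items and faces $n$ bidders, whose private values are drawn from a prior $\D$. She wants a truthful auction with high expected revenue. For one item the optimal auction has a simple form \cite{Mye81}. For several items it is the solution of a linear program with variables for every valuation in the support of $\D$. That support is typically exponential in $m$, and the seller typically knows $\D$ only through samples.

Dughmi, Han and Nisan \cite{DHN14} asked whether this exponential cost can be avoided. They observed that the number of samples is governed by the number of bits needed to describe a good auction. They then proved that both can be $2^{\Omega(m)}$, even for one unit-demand buyer and a constant approximation factor. Their hard prior is a very sparse random subset of a symmetric population.

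On the positive side, Gonczarowski and Weinberg \cite{GW18} showed that polynomially many samples suffice when all values are independent and bounded. Brustle, Cai and Daskalakis \cite{BCD20} showed that it is enough to estimate the prior in Prokhorov distance. They deduced polynomial bounds for Markov random fields with small hyperedges and for Bayesian networks of small in-degree. Priors close to a low-dimensional topic model are treated in \cite{CD22}. For one buyer with independent values there are also results on short menus and on running time \cite{KMSSW19,LSX26}.

In all of these positive results the prior is close to a model with few parameters, and the seller can learn that model. They leave open what happens when the dependence is limited in amount but arbitrary in form.

\subsection{Our Setting}

We measure dependence by the \emph{total correlation} \cite{Wat60}. For a distribution $Q$ with one-dimensional marginals $Q_1,\dots,Q_N$ it is
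\[
\TC(Q)=\KL(Q\,\|\,Q_1\times\dots\times Q_N)=\min_{\pi\text{ product}}\KL(Q\,\|\,\pi).
\]
Independent values have total correlation $0$. The hard prior of \cite{DHN14} has total correlation $\Omega(m)$. We assume that $\TC(\D)\le K$, where $\D$ is the joint distribution of all $nm$ values. As usual, different bidders are independent. They may be unit-demand, additive, or additive subject to downward-closed constraints, and we scale values so that welfare never exceeds $1$.

Selection is a natural source of such priors. Suppose that values are independent in the population at large, but that only a fraction $\alpha$ of the population reaches the seller. Who arrives may be decided by advertising, by a recommendation system or by competing shops, and may depend on the values in any way. The seller's prior then has total correlation at most $\ln(1/\alpha)$.

The seller cannot learn such a prior, even for $\alpha=1/2$. Consider the uniform distribution on a random half of $\{\frac12,1\}^m$. It is far from uniform in both total variation and Prokhorov distance, yet $o(2^{m/2})$ samples cannot tell it from uniform. Nor can she ignore the dependence: our lower bounds show that she must learn interactions among many items at once. So she has to find the part of the prior that matters for revenue.

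\subsection{Our Results}

Our method is to discard a small random part of every bid. The seller treats the samples and the real bids in the same way, so she only has to learn the distribution of what is left. The template below has an erasure rate $t$ and a precision $\eta$.

\vspace{0.1in}
\noindent{\bf Erase-and-Optimize Template}
\begin{enumerate}
\item To \emph{erase} a profile, round its values down to a grid whose step is proportional to $\eta$. Set to zero the values in a public random set $R$, which contains each coordinate with probability at most $t$. Then set each other value to zero independently with probability $t$.
\item Use the samples to find a prior $\hD$ whose erasure is close to that of $\D$ in total variation, on average over $R$.
\item Collect the real bids, draw $R$, and erase the bids. Run on them the optimal auction for the erasure of $\hD$ given $R$.
\end{enumerate}

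Erasure costs little revenue and does little harm to incentives, whatever the prior and the dimension.

\begin{proposition}\label{pro:template}
Let $\D$ be any prior with independent bidders and welfare at most $1$. If Step 2 has error at most $\tau$, then the resulting auction is ex post individually rational and $O(t+\eta+\tau)$-Bayesian incentive compatible (BIC). Its revenue is within $O(\sqrt{t}+\sqrt\eta+\tau^{1/4})$ of the optimal BIC revenue. For one buyer it can be made exactly truthful with the same revenue guarantee.
\end{proposition}

Our main result is that bounded total correlation makes Step 2 possible with polynomially many samples.

\begin{theorem}\label{thm:upper}
Let $K\ge0$ and $0<\eps\le1/3$. There is a learner with the following guarantee for every prior $\D$ with $n$ independent bidders, $m$ items, welfare at most $1$ and $\TC(\D)\le K$. It draws at most
\[
\min\Big\{\;C(K,\eps)\cdot(nm)^{O\left(\eps^{-2}\log\frac{K+2}{\eps}\right)},\quad (nm/\eps)^{O\left((K+1)/\eps^{6}\right)}\Big\}
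\]
samples, where $C(K,\eps)$ depends only on $K$ and $\eps$. With probability at least $1-\eps$ it outputs an ex post individually rational, $\eps$-BIC auction whose revenue is within $\eps$ of the optimal BIC revenue. For $n=1$ the auction is exactly truthful. The same bound holds for the number of bits that describe the auction, in a language that does not depend on $\D$.
\end{theorem}

The degree of the first bound is only \emph{logarithmic} in $K$. In the selection example it is doubly logarithmic in $1/\alpha$. Corollary~\ref{cor:H} gives a multiplicative version in the model of \cite{DHN14}. Both the $\log K$ and the $\eps^{-2}$ in the degree are necessary, and so is an exponential dependence on $K$ when $K$ is large.

\begin{theorem}\label{thm:lower}
Consider one unit-demand buyer with values in $[0,1]^m$. Suppose that for every prior of total correlation at most $K$, a learner outputs with probability at least $2/3$ a truthful auction whose revenue is within $\eps\le1/160$ of optimal.
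\begin{enumerate}
\item If $K\ge\eps^{-6}$ and $m$ is large enough in terms of $K$ and $\eps$, it needs $m^{\Omega(\eps^{-2}\log K)}$ samples.
\item If $\min\{K,m\}$ exceeds an absolute constant, it needs $2^{\Omega(\min\{K,m\})}$ samples.
\end{enumerate}
\end{theorem}

Together the two theorems locate both the end of the polynomial regime and the start of the exponential one.

\begin{corollary}\label{cor:main}
Fix $0<\eps\le1/320$, and consider one unit-demand buyer with values in $[0,1]^m$ and total correlation at most $K$. The sample complexity and the representation complexity of coming within $\eps$ of the optimal revenue are both
\begin{enumerate}
\item $m^{\Theta(\eps^{-2}\log K)}$ as $m\to\infty$, for every fixed $K\ge\eps^{-6}$;
\item polynomial in $m$ if and only if $K=K(m)$ is bounded;
\item $2^{o(m)}$ if and only if $K(m)=o(m)$.
\end{enumerate}
\end{corollary}

To our knowledge, no subexponential bound was previously available even for one bit of total correlation. At $K=0$ the result of \cite{GW18} is stronger than ours, since it is polynomial in $1/\eps$ and allows more general valuations.

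The reason for the exponent is as follows. A constraint that involves $r$ items survives erasure with probability about $e^{-tr}$. The prior contains only $K$ nats of constraints, so almost nothing remains of those with $r\gg t^{-1}\log K$. The constraints of lower order have about $m^r$ parameters. Finally, erasure costs about $\sqrt t$ in revenue, so we need $t\approx\eps^2$. The difficulty is that an arbitrary prior does not come as a list of constraints. The orthogonal decomposition of its density gives only a degree linear in $K$, which is the second bound in Theorem~\ref{thm:upper}. To reach $\log K$ we view the density as a hypergraph and pass to a limit in which the interactions of different orders become independent variables. There we apply Shearer's inequality.

We use several known ideas. The noise stability of submodular and related functions has been used to learn them under product distributions \cite{CKKL12,FKV17}. Bounded total correlation appears in \cite{HMS26} in connection with uniform laws of large numbers on product spaces. Our revenue comparison adapts the replica--surrogate matching of \cite{HKM11,BH11,DW12,RW15}. The hypergraph tools come from \cite{FK99,TTV09,CHPS12,Tow17}, and the limit argument is in the spirit of \cite{ES12}. Our lower bound thins a baseline prior at random, as in \cite{DHN14}. It also uses the fact, studied in \cite{BBC24}, that a small slack in the incentive constraints can yield a much larger gain in revenue.

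Three questions remain open. First, our learner is not computationally efficient. Is there a polynomial-time approximation scheme for fixed $K$? Second, our short descriptions are not lists of menu entries. How does the menu size depend on $K$? Third, the constant $C(K,\eps)$ comes from a compactness argument, and we give no estimate for it. For fixed $\eps$, do $2^{O(K)}m^{O(\log(K+2))}$ samples suffice?

\section{Preliminaries}

\subsection{The Model}

An \emph{allocation} is a matrix $x\in[0,1]^{n\times m}$, where $x_{ij}$ is the probability that bidder $i$ receives item $j$. The feasible allocations form a known set $X$ that is compact, convex and downward closed. Bidder $i$ has a type $v_i$ in a known downward-closed set $V_i\subseteq[0,1]^m$, and his utility is $x_i\cdot v_i$ minus his payment. We assume that the optimal welfare
\[
\val(v)=\max_{x\in X}\sum_i x_i\cdot v_i
\]
is at most $1$ for every $v\in V_1\times\dots\times V_n$. One unit-demand buyer is the case $n=1$, $V_1=[0,1]^m$ and $X=\{x\ge0:\sum_jx_j\le1\}$. Other constraints on the bundles that a bidder can use are likewise made part of $X$.

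A \emph{prior} is a distribution $\D=\D_1\times\dots\times\D_n$ with $\D_i$ supported on $V_i$. A sample is one profile drawn from $\D$. We write $W=\Ex_{v\sim\D}\val(v)\le1$.

Let $s=\max\{1,\max_{x\in X}\sum_{ij}x_{ij}\}\le nm$. A \emph{grid type} is a type whose entries are multiples of $\eta/s$. Rounding all types down to the grid lowers the welfare of any allocation by at most $\eta$. By data processing, it does not increase total correlation.

\subsection{Truthfulness and Menus}

An auction maps bids, possibly at random, to a feasible allocation and nonnegative payments. It is \emph{$\eps$-BIC} for $\D$ if no type of any bidder can gain more than $\eps$ in expectation by misreporting, when the others are drawn from $\D$ and bid truthfully. BIC means $0$-BIC. It is \emph{interim individually rational} (IR) if every truthful type has nonnegative expected utility. It is \emph{ex post IR} if a truthful bidder's payment never exceeds $x_i\cdot v_i$.

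We write $\Rev(M,\D)$ for the expected revenue of $M$ under truthful bidding. The benchmark $\Rev(\D)$ is its supremum over auctions that are BIC and interim IR for the types in the support of $\D$. For one buyer, a truthful auction is a \emph{menu} of pairs $(x,p)$ that includes $(0,0)$. The buyer takes his favorite entry, breaking ties toward higher prices.

\begin{fact}\label{fact:normal}
Let $\hD$ be a prior on grid types under which the values in a set $R\subseteq[n]\times[m]$ are always zero. There is an auction with revenue $\Rev(\hD)$, defined on all grid types, that is BIC for $\hD$ on all of them, is ex post IR, and has $x_{ij}=0$ for $(i,j)\in R$. In particular, its payments always sum to at most $1$.
\end{fact}

\begin{proof}
An optimal auction on the support exists by compactness. Setting its allocations in $R$ to zero changes no supported type's utility. Give each other grid type its favorite among the supported reports and staying out. If it stays out, use a dummy report and discard the resulting allocation. Now let $x_i(z)$ and $p_i(z)$ be the interim allocation and payment of the report $z$. Charge this report the fraction $p_i(z)/(x_i(z)\cdot z)\le1$ of its reported value for the allocation it actually receives, where $0/0=0$. The interim payments do not change.
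\end{proof}

\subsection{Sampling and Representation Complexity}

Fix $\eps$ and a family of priors for one buyer. Its \emph{sample complexity} is the least number of samples with which some learner finds, for each $\D$ in the family and with probability at least $2/3$, a menu of revenue at least $\Rev(\D)-\eps$. Following \cite{DHN14}, a \emph{language} is any map from binary strings to auctions. The \emph{representation complexity} is the least $C$ such that, in some language, every $\D$ in the family has such a menu with a description of at most $C$ bits.

Representation complexity $C$ at accuracy $\eps$ implies sample complexity $O((C+1)/\eps^2)$ at accuracy $2\eps$. Indeed, by Hoeffding's inequality and a union bound, it is enough to choose the short description that does best on the sample \cite{DHN14}.

We also use the minimum-distance estimate \cite[Chapter 6]{DL01}.

\begin{fact}\label{fact:select}
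Given a list of $L$ distributions and $O(\eta^{-2}\log(L/\eta))$ samples from an unknown $Q$, one can choose $\widehat Q$ from the list so that, with probability at least $1-\eta$,
\[
\tv(Q,\widehat Q)\le3\min_{Q'\text{ in the list}}\tv(Q,Q')+\eta .
\]
\end{fact}

\section{Erasure vs.\ Revenue}

This section makes no assumption on the correlation among a bidder's values.

\subsection{Lowering the Values}

Erasure moves a valuation a long way, so the continuity theorems for small perturbations do not apply. We rely on two other properties. Erasure only lowers values, so it makes no deviation more attractive. It also removes, on average, only a small share of the value of any fixed allocation.

\begin{lemma}\label{lem:lower}
Let $M$ be BIC and interim IR for $\D$, with interim allocations $x_i(\cdot)$. Suppose that each $v_i$ is mapped at random, independently across bidders, to a grid type $z_i\le v_i$. Let $\D'$ be the law of $z$, and let $\lambda=\sum_i\Ex[x_i(v_i)\cdot(v_i-z_i)]$. If $\hD$ is a prior on grid types with $\tv(\D',\hD)\le\tau$, then for every $0<\gamma<1$,
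\[
\Rev(\hD)\ge(1-\gamma)\Rev(M,\D)-\frac{\lambda+18\sqrt\tau}{\gamma}.
\]
\end{lemma}

\begin{proof}
The bound is trivial for $\tau>1/2$, and the case $\tau=0$ follows by taking a limit. So let $0<\tau\le1/2$. We first show that if the functions $\phi_i$ take values in $[0,1]$ and $\sum_i\Ex_{\D'_i}\phi_i\le1$, then
\begin{equation}\label{eq:hell}
\sum_i\sum_z\phi_i(z)\,\big|\hD_i(z)-\D'_i(z)\big|\le9\sqrt\tau .
\end{equation}
Put $\Delta_i(z)=\hD_i(z)^{1/2}-\D'_i(z)^{1/2}$ and $h_i=\sum_z\Delta_i(z)^2$. The Hellinger affinity of $\D'$ and $\hD$ is $\prod_i(1-h_i/2)$, and it is at least $1-\tau$. Hence $\sum_ih_i\le-2\ln(1-\tau)\le4\tau$. Pointwise,
\[
|\hD_i-\D'_i|\le2|\Delta_i|\sqrt{\D'_i}+\Delta_i^2\le\sqrt\tau\,\D'_i+2\Delta_i^2/\sqrt\tau .
\]
Multiplying by $\phi_i$ and summing gives \eqref{eq:hell}.

Next we build an auction for $\hD$. Let $p_i(\cdot)$ be the interim payments of $M$, and put
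\[
c_i(v,z)=x_i(v)\cdot z-(1-\gamma)p_i(v).
\]
Let $\mu_i$ maximize $\int c_i\,d\mu_i$ among the measures on pairs $(v,z)$ whose marginals are at most $\D_i$ and $\hD_i$. By duality there are $\alpha_i,\beta_i\ge0$ with $\alpha_i(z)+\beta_i(v)\ge c_i(v,z)$. Equality holds $\mu_i$-almost everywhere, and $\alpha_i(z)=0$ whenever $z$ is not fully matched.\footnote{For finite supports this is linear programming duality. In general it is Kantorovich duality, applied after adding to each side a dummy point of mass $2$ whose pairs have weight $0$. Note that $z$ takes finitely many values and that $c_i$ is a continuous function of the bounded vector $(x_i(v),p_i(v))$.}

A bidder who reports $z$ is matched to a surrogate $v$ according to $\mu_i(dv,z)/\hD_i(z)$. With the remaining probability he is unmatched, and his surrogate is drawn from the unmatched part of $\D_i$. Under truthful bidding the surrogates have law $\D$. We run the allocation rule of $M$ on them. A matched bidder receives his surrogate's allocation and pays $(1-\gamma)p_i(v)+\beta_i(v)$. An unmatched bidder receives and pays nothing. Type $z$ obtains $\alpha_i(z)\ge0$ by telling the truth, and at most $\alpha_i(z)$ from any report. So this auction is BIC and interim IR, and
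\begin{equation}\label{eq:surrogate}
\Rev(\hD)\ge(1-\gamma)\sum_i\int p_i\,d\mu_i .
\end{equation}

It remains to bound $\Gamma=\sum_i\int c_i\,d\mu_i$ from both sides. Let $u_i(y)=\max\{0,\sup_v(x_i(v)\cdot y-p_i(v))\}$, where $v$ ranges over the support of $\D_i$. This function is monotone and takes values in $[0,1]$. On the support it equals the truthful utility in $M$. Put $U=\sum_i\Ex u_i(v_i)\le1$. Since $z_i\le v_i$, we have $\sum_i\Ex_{\D'_i}u_i\le U$. Thus \eqref{eq:hell} gives
\[
\Gamma\le\sum_i\Ex_{\hD_i}u_i+\gamma\sum_i\int p_i\,d\mu_i\le U+9\sqrt\tau+\gamma\sum_i\int p_i\,d\mu_i .
\]
For a lower bound, start with the joint laws of the pairs $(v_i,z_i)$. Their total weight is $U+\gamma\Rev(M,\D)-\lambda$. Multiplying each by $\min\{1,\hD_i(z)/\D'_i(z)\}$ makes it feasible. On these pairs $c_i(v,z)\le x_i(v)\cdot v$. So \eqref{eq:hell}, with $\phi_i(z)=\Ex[x_i(v_i)\cdot v_i\mid z_i=z]$, shows that the weight drops by at most $9\sqrt\tau$. Therefore
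\[
\Gamma\ge U+\gamma\Rev(M,\D)-\lambda-9\sqrt\tau .
\]
The two bounds on $\Gamma$, together with \eqref{eq:surrogate}, prove the lemma.
\end{proof}

\subsection{Optimizing for the Erased Prior}

Fix a distribution over sets $R\subseteq[n]\times[m]$ under which each coordinate belongs to $R$ with probability at most $t$. Let $\D^R$ be the law of an erased sample from $\D$, given $R$. Under $\D^R$ the bidders are still independent. The error in Step 2 of the template is
\[
\dist(\D,\hD)=\Ex_R\,\tv(\D^R,\hD^R).
\]
Let $M_R$ be the auction that Fact~\ref{fact:normal} provides for $\hD^R$. Let $\widehat M$ be the auction that collects the bids, draws $R$, erases the bids and runs $M_R$.

\begin{proposition}[Proposition~\ref{pro:template} from the introduction]\label{pro:precise}
Let $\D$ and $\hD$ be priors with $\dist(\D,\hD)\le\tau\le1$, and let $0<\gamma<1$. Then $\widehat M$ is ex post IR and $(t+\eta+4\tau)$-BIC for $\D$. Its revenue from $\D$ is at least
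\begin{equation}\label{eq:rev}
(1-2\gamma)\Rev(\D)-\frac{3tW+2\eta+19\sqrt\tau}{\gamma}.
\end{equation}
For $n=1$ there is also a menu, determined by $\widehat M$ and $\gamma$, whose revenue is at least \eqref{eq:rev}.
\end{proposition}

The form in the introduction follows by optimizing over $\gamma$.

\begin{proof}
Ex post IR holds because it holds for $M_R$, and an erased truthful bid is at most the true type.

Apply Lemma~\ref{lem:lower} to each $R$, with $\D^R$ and $\hD^R$ in the roles of $\D'$ and $\hD$. A coordinate is set to zero with probability at most $2t$, independently of the values. So the average of $\lambda$ over $R$ is at most $2tW+\eta$. The payments of $M_R$ sum to at most $1$, so $\Rev(M_R,\D^R)\ge\Rev(\hD^R)-\tv(\D^R,\hD^R)$. Averaging over $R$, using Jensen's inequality and taking the supremum over $M$, we get
\begin{equation}\label{eq:rev1}
\Rev(\widehat M,\D)\ge(1-\gamma)\Rev(\D)-\frac{2tW+\eta+19\sqrt\tau}{\gamma}.
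\end{equation}

For incentives, fix $R$ and a bidder $i$ of type $v$. Suppose first that the other erased bids have law $\hD^R_{-i}$. Let $(x(z),p(z))$ be the interim outcome of the report $z$ in $M_R$, and let $(x^*,p^*)$ be the one of these outcomes that $v$ likes best. No bid gives $v$ more than $x^*\cdot v-p^*$. The truthful bid is erased to a random $z\le v$, and gives
\[
\Ex[x(z)\cdot v-p(z)]\ge\Ex[x(z)\cdot z-p(z)]\ge\Ex[x^*\cdot z-p^*]\ge x^*\cdot v-p^*-t\,(x^*\cdot v)-\eta .
\]
The second step uses that $M_R$ is BIC. The third uses that $x^*$ vanishes on $R$. Utilities lie in $[-1,1]$, so replacing $\hD^R_{-i}$ by $\D^R_{-i}$ changes the expected utility of each bid by at most $2\tv(\D^R,\hD^R)$. Averaging over $R$ bounds the gain from lying by $t+\eta+4\tau$.

For $n=1$ the same calculation bounds the gain by $t\val(v)+\eta$. We remove it by the standard price discount \cite{BBHM05}. Let $(\bar x(y),\bar p(y))$ be the expected outcome of the bid $y$ in $\widehat M$. There are finitely many such outcomes. Offer the entries $(\bar x(y),(1-\gamma)\bar p(y))$ together with $(0,0)$. Suppose that $v$ chooses $(\bar x,(1-\gamma)\bar p)$. Comparing this entry with his own gives
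\[
\gamma\,(\bar p(v)-\bar p)\le(\bar x\cdot v-\bar p)-(\bar x(v)\cdot v-\bar p(v))\le t\val(v)+\eta .
\]
So the menu earns at least $(1-\gamma)\Rev(\widehat M,\D)-(tW+\eta)/\gamma$. Now apply \eqref{eq:rev1}.
\end{proof}

\section{Constructions of Small Covers}

We now show that, after erasure, there are few essentially different distributions of small total correlation. Let $\Sigma$ be an alphabet of size $q$ that contains $0$. Let $\Q$ be the set of distributions on $\Sigma^N$ with total correlation at most $K$. For a measure $Q$ on $\Sigma^N$, let $Q^t$ be the result of setting each coordinate to $0$ independently with probability $t$. Throughout this section $0<t,\eta\le1/2$, and
\[
B=e^{(K+2)/\eta},\qquad d=\Big\lceil\frac1t\ln\frac{B}{\eta^4}\Big\rceil,\qquad r=\Big\lceil\frac1t\ln\frac{16(2\ln B+1)}{\eta^2}\Big\rceil .
\]
Thus $d=O\big(\frac{K+1}{t\eta}\big)$, while $r=O\big(\frac1t\log\frac{K+2}{\eta}\big)$.

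\subsection{From Total Correlation to Low Degree}

On a product probability space every function has an orthogonal decomposition $g=\sum_{T\subseteq[N]}g^{=T}$. The component $g^{=T}$ depends only on the coordinates in $T$ and has mean zero in each of them \cite[Chapter 8]{OD14}. A function has \emph{degree at most $k$} if it is a sum of functions of at most $k$ coordinates each. These functions form a vector space of dimension at most
\[
D_k=\sum_{j\le k}\binom Njq^j\le(Nq+1)^k .
\]

\begin{lemma}\label{lem:density}
There is a list of at most $(Nq+1)^{Nq}$ product distributions with the following property. To each $Q\in\Q$ we can assign a distribution $\nu$ from the list and a function $g:\Sigma^N\to[0,B]$ such that $\|Q^t-g\nu\|_1\le\eta$ and, with respect to $\nu$,
\[
\Ex g\le1,\qquad\|g\|_2^2\le B,\qquad\sum_{|T|>d}\|g^{=T}\|_2^2\le\eta^4 .
\]
\end{lemma}

\begin{proof}
Let $\pi_j(a)$ be proportional to $\lceil Nq\,Q_j(a)\rceil$, and let $\pi=\prod_j\pi_j$. There are at most $(Nq+1)^{Nq}$ possibilities for $\pi$. Since $Q_j\le(1+1/N)\pi_j$, we have $\KL(Q\|\pi)\le K+1$. Let $f=Q/\pi$. The negative part of $\ln f$ has expectation at most $1/e$ under $Q$, so the positive part has expectation at most $K+2$. By Markov's inequality $Q(f>B)\le\eta$. Put $f_0=f\cdot\mathbf 1[f\le B]$.

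Draw $v$ from $\pi$, and obtain $z$ by setting each coordinate to $0$ with probability $t$. The law $\nu=\pi^t$ of $z$ is a product distribution. Let $g(z)=\Ex[f_0(v)\mid z]$. Then $g\nu=(f_0\pi)^t$, which gives every claim but the last.

The map $f_0\mapsto g$ is the tensor product of the maps $\phi\mapsto\Ex[\phi(v_j)\mid z_j]$, each of which preserves constants and means. Suppose that $\phi$ has mean zero. If we also condition on whether coordinate $j$ was erased, the conditional expectation becomes $\phi(v_j)\mathbf 1[j\text{ was not erased}]$. So the image of $\phi$ has squared norm at most $(1-t)\|\phi\|_2^2$. It follows that $\|g^{=T}\|_2^2\le(1-t)^{|T|}\|f_0^{=T}\|_2^2$. Since $\|f_0\|_2^2\le B$, the sum over $|T|>d$ is at most $e^{-td}B\le\eta^4$.
\end{proof}

\begin{corollary}\label{cor:cover1}
The family $\Q$ can be split into $\exp\big(O(Nq\log(2Nq)+D_d(K+2)/\eta)\big)$ classes so that $\tv(Q^t,Q'^{\,t})\le4\eta$ whenever $Q$ and $Q'$ are in the same class.
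\end{corollary}

\begin{proof}
The part of $g$ of degree at most $d$ lies in a ball of radius $\sqrt B$ in a Euclidean space of dimension at most $D_d$. This ball has an $\eta$-net of size at most $(1+2\sqrt B/\eta)^{D_d}$. Classify $Q$ by $\nu$ and by the nearest net point $g_0$. Then $\|Q^t-g_0\nu\|_1\le\eta+\eta^2+\eta$.
\end{proof}

\subsection{Interactions of High Order Do Not Survive}

To lower the degree from $d$ to $r$, we need a way to say that two densities have the same interactions up to order $r$. We use a quantity from the theory of quasirandom hypergraphs \cite{CHPS12,Tow17}.

Let $\Omega=\prod_{i\in I}\Omega_i$ be a product of finitely many probability spaces, and let $e_1,\dots,e_J\subseteq I$. Put $U_i=\{k\in[J]:i\notin e_k\}$. For each $i$ and each $\sigma\in\{0,1\}^{U_i}$, draw an independent point $Y_{i,\sigma}$ from $\Omega_i$. For $\omega\in\{0,1\}^J$ let $y^\omega=(Y_{i,\omega|U_i})_{i\in I}$. For a bounded function $\phi$ on $\Omega$ define
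\[
\Lambda(\phi)=\Ex\prod_{\omega\in\{0,1\}^J}\phi(y^\omega).
\]

\begin{lemma}\label{lem:cs}
If each $a_k:\Omega\to[-1,1]$ depends only on the coordinates in $e_k$, then $\big|\Ex[\phi\,a_1\cdots a_J]\big|^{2^J}\le\Lambda(\phi)$.
\end{lemma}

\begin{proof}
Let $A_k=\Ex\prod_\omega\big(\phi(y^\omega)\prod_{l>k}a_l(y^\omega)\big)$, where $\omega$ ranges over $\{0,1\}^k\times\{0\}^{J-k}$. Then $A_0=\Ex[\phi\,a_1\cdots a_J]$ and $A_J=\Lambda(\phi)$. In $A_{k-1}$, condition on all the $Y_{i,\sigma}$ with $i\in e_k$. This fixes the factors $a_k(y^\omega)$. Let $Z$ be the product of the other factors. By Cauchy--Schwarz, $A_{k-1}^2\le\Ex[ZZ']$, where $Z'$ is a conditionally independent copy of $Z$. Setting $\omega_k=1$ throughout $Z$ gives such a copy, because it refreshes exactly the coordinates outside $e_k$. So $A_{k-1}^2\le A_k$.
\end{proof}

Unless stated otherwise we take $I=[b]$ with $b>r$, and let $e_1,\dots,e_J$ be all the $r$-element subsets of $[b]$. For $S\subseteq[b]$ let $h_S$ be the conditional expectation of $h$ given the coordinates in $S$. A \emph{random} $S$ contains each element independently with probability $1-t$.

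The next lemma is the main step. Its point is that $r$ needs to grow only with $\log\log B$.

\begin{lemma}\label{lem:shearer}
There is $\theta=\theta(b,K,t,\eta)>0$ such that the following holds on every product of $b$ finite probability spaces. If $h,h'$ take values in $[0,B]$, have means at most $2$, and satisfy $\Lambda\big((h-h')/B\big)\le\theta$, then
\[
\Ex_S\|h_S-h'_S\|_1\le2\eta .
\]
\end{lemma}

\begin{proof}
Suppose not. Then there is a sequence of spaces, and of pairs $(h,h')$ on them, that violate the conclusion while $\Lambda(h-h')\to0$.

\emph{Passing to a limit.} For each pair draw independent points $Y_{i,1},Y_{i,2},\dots$ from each $\Omega_i$. Form the array whose entry at $a\in\mathbb N^b$ is $(h,h')(Y_{1,a_1},\dots,Y_{b,a_b})$. The entries lie in the compact set $[0,B]^2$, so along a subsequence the arrays converge in distribution. The law of the limit is invariant under permuting each of the $b$ indices separately. The Aldous--Hoover theorem \cite[Chapter 7]{Kal05} says that every array with this invariance has the same law as an array
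\[
a\longmapsto(F,F')\big((\xi_{e,\,a|e})_{e\subseteq[b]}\big).
\]
Here the $\xi$'s are independent and uniform on $[0,1]$, and $F,F'$ are measurable functions into $[0,B]$ of $2^b$ variables $(\xi_e)_{e\subseteq[b]}$. Convergence of a single entry gives $\Ex F,\Ex F'\le2$. Put $\Phi=F-F'$. Call $\xi_e$ \emph{low} if $|e|\le r$, and \emph{high} otherwise.

\emph{The low parts agree.} The number $\Lambda(h-h')$ is the expectation of a product over $2^J$ entries of the array, at positions $a^\omega$ for which $a^\omega_i$ encodes $\omega|U_i$. The corresponding expectation in the limit is therefore $0$. Now $a^\omega|e=a^{\omega'}|e$ exactly when $\omega$ and $\omega'$ agree on $\bigcup_{i\in e}U_i=\{k:e\not\subseteq e_k\}$. So this expectation is $\Lambda(\Phi)$ on the product space of the variables $\xi_e$, taken with respect to the families $E_k=\{e:e\subseteq e_k\}$. Every low variable belongs to some $E_k$. By Lemma~\ref{lem:cs}, $\Phi$ is orthogonal to the indicator of every box in the low variables. Hence $F$ and $F'$ have the same conditional expectation given the low variables. Call it $G$.

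\emph{The marginals converge.} Fix $S$. Average $h-h'$ over the $L$ positions that have $a_i=1$ for $i\in S$ and $a_i=j$ for $i\notin S$, where $j=1,\dots,L$. This average is within $B/\sqrt L$ of $h_S-h'_S$ in $L_2$. In the limit array these positions share the variables with $e\subseteq S$ and no others. So there the average is within $B/\sqrt L$ of $\Ex[\Phi\mid\xi_e:e\subseteq S]$. Passing to the limit of the arrays, and then letting $L\to\infty$, we get
\begin{equation}\label{eq:limit}
\|h_S-h'_S\|_1\longrightarrow\big\|\Ex[\Phi\mid\xi_e:e\subseteq S]\big\|_1\le\|F_{(S)}-G\|_1+\|F'_{(S)}-G\|_1 .
\end{equation}
Here $F_{(S)}$ is the conditional expectation of $F$ given all the low variables and the high variables with $e\subseteq S$.

\emph{The high parts are erased.} Fix values of the low variables at which $G>0$. Then $F/G$ is a probability density on the high variables. Its divergence from the uniform distribution is at most $\ln(B/G)$. Order the high variables. The chain rule writes this divergence as $\sum_e\kappa_e$, where $\kappa_e\ge0$ is the expected divergence from uniform of $\xi_e$ given the earlier variables. By convexity, conditioning on fewer of the earlier variables can only lower this quantity. So the marginal density $F_{(S)}/G$ has divergence at most $\sum_{e\subseteq S}\kappa_e$. This is the argument behind Shearer's inequality \cite{CGFS86}.

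A set $e$ with $|e|>r$ is contained in $S$ with probability at most $\rho=\exp(-tr)$. So the divergence of $F_{(S)}/G$ is at most $\rho\ln(B/G)$ on average over $S$. Pinsker's inequality and Cauchy--Schwarz now give
\[
\Ex_S\|F_{(S)}-G\|_1\le\Ex\Big[G\sqrt{2\rho\ln(B/G)}\Big]\le\sqrt{2\rho\,\Ex[G]\,\Ex[G\ln(B/G)]}\le2\sqrt{\rho\,(2\ln B+1)}\le\frac\eta2 .
\]
We used $\Ex G\le2$, the bound $G\ln(1/G)\le1$, and the choice of $r$. The same holds for $F'$. By \eqref{eq:limit}, the limit of $\Ex_S\|h_S-h'_S\|_1$ is at most $\eta$, a contradiction.
\end{proof}

\subsection{A Cover of Logarithmic Degree}

Lemma~\ref{lem:shearer} needs a bounded number of coordinates, so we group the $N$ coordinates into
\[
b=\max\{r+1,\lceil d^2B/\eta^4\rceil\}
\]
blocks. A \emph{partition} is a map $P:[N]\to[b]$. Given $P$, let $R$ consist of the coordinates whose blocks lie outside a random $S$. Each coordinate then belongs to $R$ with probability $t$. Let $\dist_P(Q,Q')$ be the average over $S$ of the total variation distance between the marginals of $Q^t$ and $Q'^{\,t}$ on the blocks in $S$. For rounded priors this is the distance $\dist$ of the previous section.

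\begin{theorem}\label{thm:cover}
For each partition $P$ there is a family $\Q_P\subseteq\Q$, such that the following hold.
\begin{enumerate}
\item Each $Q\in\Q$ belongs to $\Q_P$ with probability at least $1-\eta^2$ over a uniformly random $P$.
\item Each $\Q_P$ can be split into at most $\exp\big(C(Nq+1)^r\big)$ classes of $\dist_P$-diameter at most $4\eta$, where $C$ depends only on $K$, $t$ and $\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\nu$ and $g$ be assigned to $Q$ by Lemma~\ref{lem:density}. Let $g_P$ be the sum of the components $g^{=T}$ for which $T$ meets each block at most once. A set of size at most $d$ fails this condition with probability at most $d^2/b$. Hence
\[
\Ex_P\|g-g_P\|_2^2\le\eta^4+d^2B/b\le2\eta^4 .
\]
Let $\Q_P$ consist of the $Q$ for which $\|g-g_P\|_2\le2\eta$. The first claim follows from Markov's inequality.

Now fix $P$ and $\nu$. Let $\clip$ denote truncation to $[0,B]$, and for $Q\in\Q_P$ put $h=\clip(g_P)$. Then $\|g-h\|_1\le2\eta$, so
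\begin{equation}\label{eq:h}
\Ex h\le2\qquad\text{and}\qquad\|Q^t-h\nu\|_1\le3\eta .
\end{equation}
We view $h$ as a function on the product of the $b$ blocks. Call a function an \emph{atom} if it equals $\clip(p)/B$ for some $p$ of degree at most $r$. Each term of $g_P$ involves at most one coordinate from each block. So if we fix all but at most $r$ of the blocks, $h/B$ becomes an atom.

A vector space of functions has pseudo-dimension at most its dimension, and composing with a monotone map does not increase pseudo-dimension. So the atoms have pseudo-dimension at most $D_r$. By Haussler's bound \cite{Hau95}, a class of $[0,1]$-valued functions of pseudo-dimension at most $D$ has a $\zeta$-net in $L_1(\nu)$ of size at most $e(D+1)(2e/\zeta)^D$.

Let $\A$ be the set of products of $2^J-1$ factors, each a difference of two atoms. Its members take values in $[-1,1]$. Put $\beta=\theta/3$, with $\theta$ from Lemma~\ref{lem:shearer}. Taking $\zeta=\beta/2^{J+1}$ gives a $\beta$-net $\A_0\subseteq\A$ in $L_1(\nu)$ with $\ln|\A_0|\le C'D_r$. Here $C'$ depends only on $K$, $t$ and $\eta$.

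We give $h$ a short signature by the weak regularity argument of \cite{FK99,TTV09}. Start with the residual $\psi=h/B$. While some $c\in\A_0\cup-\A_0$ has $\Ex[\psi c]>\beta$, record $c$ and replace $\psi$ by $\psi-\beta c$. Each step lowers $\|\psi\|_2^2$ by at least $\beta^2$, so there are at most $\beta^{-2}$ steps. The signature is the recorded sequence. We classify $Q$ by $\nu$ and the signature. Since $r\ge2$, the number of classes is as claimed.

Let $Q$ and $Q'$ be in the same class, with functions $h$ and $h'$. Then $\phi=(h-h')/B$ is the difference of their final residuals, so $|\Ex[\phi c]|\le2\beta$ for all $c\in\A_0$. Since $|\phi|\le1$, it follows that $|\Ex[\phi c]|\le\theta$ for all $c\in\A$.

In the definition of $\Lambda(\phi)$, condition on all the points $Y_{i,\sigma}$ that do not occur in $y^0$. If $\omega_k=1$, then $y^\omega$ shares with $y^0$ only blocks in $e_k$. So for each $\omega\ne0$ the factor $\phi(y^\omega)$, as a function of $y^0$, is a difference of two atoms. The product of these factors belongs to $\A$. Therefore $\Lambda(\phi)\le\theta$. Lemma~\ref{lem:shearer} and \eqref{eq:h} give $\dist_P(Q,Q')\le\frac12(3\eta+2\eta+3\eta)=4\eta$.
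\end{proof}

\subsection{From Covers to Auctions}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $\gamma=\eps/4$, $t=\eps^2/48$ and $\eta=c\eps^4$ for a small absolute constant $c$. The rounded prior belongs to $\Q$, with $N=nm$ and $q\le s/\eta+1$.

For the first bound, draw a random partition $P$. From each class of Theorem~\ref{thm:cover} that contains a prior, that is, a distribution on grid types under which the bidders are independent, choose one such prior. With probability at least $1-\eta^2$, the resulting list has a member within distance $4\eta$ of $\D$.

The distance $\dist$ is the total variation distance between the laws of the pair consisting of $R$ and the erased profile. Each sample from $\D$ lets us simulate one such pair. So with probability at least $1-\eta-\eta^2$, Fact~\ref{fact:select} finds a prior $\hD$ with $\dist(\D,\hD)\le13\eta$. The number of samples is at most $C(K,\eps)N^{2r}$, where $r=O(\eps^{-2}\log\frac{K+2}\eps)$.

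Apply Proposition~\ref{pro:precise} with $\tau=13\eta$. For small $c$ the incentive error is at most $\eps$. The loss in \eqref{eq:rev} is at most
\[
2\gamma+\frac{3t}\gamma+\frac{2\eta+19\sqrt{13\eta}}{\gamma}\le\frac\eps2+\frac\eps4+\frac\eps4 .
\]
The auction is determined by $P$ and by the position of $\hD$ in the list. This gives the bound on its description.

For the second bound take $R=\emptyset$ and use Corollary~\ref{cor:cover1} in place of Theorem~\ref{thm:cover}. The numbers of samples and of bits are then
\begin{equation}\label{eq:second}
O\Big(\eta^{-2}\big(Nq\log(2Nq)+D_d(K+2)/\eta\big)\Big),\qquad\text{with } d=O\big((K+1)/\eps^6\big).
\end{equation}
This is $(nm/\eps)^{O(d)}$.
\end{proof}

\begin{corollary}\label{cor:H}
Consider one unit-demand buyer with values in $[1,H]^m$ and total correlation at most $K$, and let $0<\eps\le1/3$. A menu with revenue at least $(1-\eps)\Rev(\D)$ can be learned, with probability at least $1-\eps$, from
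\[
C(K,H,\eps)\cdot m^{O\left(\eps^{-2}\log(2H)\,\log\frac{(K+2)H}{\eps}\right)}
\]
samples, and can be described with as many bits.
\end{corollary}

\begin{proof}
Divide the values by $H$. Offering every item at the price $p$ shows that $p\Pr[\val(v)\ge p]\le\Rev(\D)$. Hence $\Rev(\D)\ge1/H$, and integrating over $p$ gives $W\le(1+\ln H)\Rev(\D)$. Repeat the preceding proof with $t=\eps^2/(48(1+\ln H))$ and $\eta=c\eps^4/H^2$. The loss in \eqref{eq:rev} is now at most $\eps\Rev(\D)$.
\end{proof}

\noindent{\bf Comment:} A mixture of a few product distributions can have total correlation $\Omega(m)$, but the proof covers it too. Suppose that the prior is a mixture of $k$ distributions, each of total correlation at most $K$. With probability at least $1-\eta$, the components outside $\Q_P$ have total weight at most $\eta$. Classify such mixtures by the classes of their other components and by their weights, rounded to multiples of $\eta/k$. The new classes have diameter $O(\eta)$, and the same can be done with Corollary~\ref{cor:cover1}. So Theorem~\ref{thm:upper} holds for these priors with its bounds multiplied by $k\log(2k)$.

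\section{Lower Bounds}

In this section there is one unit-demand buyer. Each type has a \emph{tag}, which says which items he likes, and a \emph{level}, which says how much he likes them. A hidden rule ties levels to tags. A seller who knows the rule can charge more, and a small sample reveals almost nothing about it.

\subsection{Hiding the Level in a Tag}

Let $L\ge2$ be an even integer, and put $\delta=1/(2L)$ and $\sigma_\ell=\frac12+\ell\delta$ for $\ell\in[L]$. The items are the pairs in $[w]\times[k]$, where $k\ge2$. Any further items are worth $0$. Fix a set of tags $Y\subseteq[k]^w$. The type $(\ell,y)\in[L]\times Y$ has value $\sigma_\ell$ for the $w$ items $(i,y_i)$, and value $0$ for the rest.

The \emph{baseline} $\B$ draws $y$ uniformly from $Y$, and independently draws a level with $\Pr[\text{level}\ge\ell]=\sigma_1/\sigma_\ell$. Even if the seller is told $y$, she faces a single-parameter buyer from whom no price earns more than $\sigma_1$. By \cite{Mye81},
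\begin{equation}\label{eq:base}
\Rev(\B)\le\sigma_1 .
\end{equation}

Fix nonempty sets $e_1,\dots,e_J\subseteq[w]$, which we call \emph{windows}. They are \emph{separating} if any two tags that differ somewhere in every window differ in at least $w/L^2$ positions. A \emph{rule} $\chi$ consists of maps $\chi_j:[k]^{e_j}\to[L]$ for $j\in[J]$. It \emph{admits} $(\ell,y)$ if $\chi_j(y|e_j)=\ell$ for every $j$. Let $\D_\chi$ be $\B$ conditioned on admission, or $\B$ itself if no type is admitted.

\begin{lemma}\label{lem:menu}
Let $p_\ell=\sigma_1^2+\delta\sum_{j=2}^\ell(\sigma_j+\delta)$. If the windows are separating, then for every rule there is a menu in which each admitted type of level $\ell$ pays at least $p_\ell$. Moreover, $\Ex_{\B}\,p_\ell\ge\sigma_1+1/(16L)$.
\end{lemma}

\begin{proof}
For each admitted $(\ell,y)$, offer at price $p_\ell$ the lottery that gives each item $(i,y_i)$ with probability $\sigma_\ell/w$. This entry gives its own type utility $\sigma_\ell^2-p_\ell$. For any level $\ell'$, writing $a=\ell-\ell'$, direct summation gives
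\begin{equation}\label{eq:ic}
(\sigma_\ell^2-p_\ell)-(\sigma_\ell\sigma_{\ell'}-p_{\ell'})=\delta^2\,\frac{a(a-3)}2\ge-\delta^2 .
\end{equation}
Admitted tags of different levels differ in every window. So the lottery of an entry of level $\ell'\ne\ell$ is worth at most $(1-L^{-2})\sigma_\ell\sigma_{\ell'}\le\sigma_\ell\sigma_{\ell'}-\delta^2$ to our type. By \eqref{eq:ic}, he does not prefer that entry. Other entries of level $\ell$ have the same price as his own and no greater value. His own utility is $0$ if $\ell=1$. If $\ell>1$, then \eqref{eq:ic} with $\ell'=1$ shows that it is at least $\sigma_1\delta-\delta^2\ge0$. So his own entry is a favorite, and he pays at least $p_\ell$.

Finally, since $\sigma_1+(L-1)\delta=1$ and $\sigma_1/\sigma_j\ge1/2$,
\[
\Ex_\B\,p_\ell=\sigma_1^2+\delta\sum_{j=2}^L(\sigma_j+\delta)\frac{\sigma_1}{\sigma_j}\ge\sigma_1+\frac{(L-1)\delta^2}2\ge\sigma_1+\frac1{16L}.\qedhere
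\]
\end{proof}

\begin{lemma}\label{lem:hide}
There is $c=c(L,J)>0$ with the following property. Suppose that the windows are separating. Let $\beta$ be the probability that two independent uniform tags coincide on at least one whole window, and suppose that $\beta\le c$. Put
\[
K_0=\ln2+J\ln L+w\ln(eL)+\ln(k^w/|Y|).
\]
Then the priors of total correlation at most $K_0$ have sample complexity at least $c/\sqrt\beta$ at accuracy $\eps_0=1/(80L)$.
\end{lemma}

\begin{proof}
Choose all the values of all the maps $\chi_j$ independently and uniformly. Each type is admitted with probability $\alpha=L^{-J}$. Types whose tags pairwise coincide on no window are admitted independently. So the fraction of tags admitted at a given level has mean $\alpha$ and variance at most $\beta$. Call $\chi$ \emph{good} if all $L$ of these fractions lie within $(1\pm\eps_0/2)\alpha$. By Chebyshev's inequality, $\chi$ is good with probability at least $0.9$ when $c$ is small.

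Let $\chi$ be good. Under $\D_\chi$ each level has at least $1-\eps_0$ times its baseline probability. By Lemma~\ref{lem:menu},
\begin{equation}\label{eq:high}
\Rev(\D_\chi)\ge(1-\eps_0)(\sigma_1+5\eps_0)\ge\sigma_1+4\eps_0 .
\end{equation}
Let $\pi$ be the product distribution in which each of the $wk$ items takes each value $\sigma_\ell$ with probability $1/(kL)$, and is otherwise worth $0$. It gives each type probability $(kL)^{-w}(1-1/k)^{w(k-1)}\ge(ekL)^{-w}$. The prior $\D_\chi$ gives each type probability at most $2/(\alpha|Y|)$. Hence $\D_\chi\le e^{K_0}\pi$, and so $\TC(\D_\chi)\le K_0$.

Suppose that a learner succeeds with $T<c/\sqrt\beta$ samples. Consider the following test. Run the learner, try its menu on $T'=O(L^2)$ fresh samples, and accept if the average payment exceeds $\sigma_1+2\eps_0$. Payments lie in $[0,1]$, so we can choose $T'$ to make the average miss its mean by $\eps_0$ or more with probability at most $0.1$. By \eqref{eq:base}, the test accepts samples from $\B$ with probability at most $0.1$. By \eqref{eq:high}, it accepts samples from a random $\D_\chi$ with probability at least $0.9\cdot\frac23\cdot0.9>1/2$.

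We now couple the two experiments. In both, draw a stream of independent types from $\B$. In the first, keep each type independently with probability $\alpha$, which produces samples from $\B$. In the second, keep the types that $\chi$ admits, which produces samples from $\D_\chi$. Let $T^*=\lceil10(T+T')/\alpha\rceil$. For small $c$ we have $(T^*)^2\beta\le0.1$. So with probability at least $0.9$, no two of the first $T^*$ tags coincide on a window. Given any such stream, the first $T^*$ admissions are independent events of probability $\alpha$, and we can make them agree with the choices in the first experiment. By Markov's inequality, that experiment has kept $T+T'$ types by then with probability at least $0.9$. Hence the two inputs to the test are within $0.2$ in total variation, a contradiction.
\end{proof}

\subsection{The Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
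For the first part, let $L$ be the largest even integer that is at most $1/(80\eps)$. Put
\[
a=\lfloor\log_9\sqrt K\rfloor,\qquad w=aL^2,\qquad J=3^aw,\qquad k=\lfloor m/w\rfloor,\qquad Y=[k]^w .
\]
Choose $J$ independent random windows of size $w/2$. Since $a\le w/4$, a window avoids a given set of $a$ positions with probability $\prod_{i=0}^{a-1}\frac{w/2-i}{w-i}\ge3^{-a}$. So the probability that some set of $a$ positions meets every window is at most $2^we^{-w}<1$. Fix windows for which no such set exists. They are separating, because $a=w/L^2$.

We have $K_0\le1+a(3^a+1)L^3\le9^aL^3\le K$, where the last step uses $L^3\le\eps^{-3}\le\sqrt K$. Also $\beta\le Jk^{-w/2}$. The numbers $L$, $J$ and $w$ do not depend on $m$. So for large $m$, Lemma~\ref{lem:hide} shows that at least $m^{w/5}$ samples are needed. Finally, $w=\Omega(\eps^{-2}\log K)$.

For the second part, take $L=k=2$ and $w=\lfloor\min\{K/4,m/2\}\rfloor$, with the single window $[w]$. By the Gilbert--Varshamov bound there is a binary code $Y$ of length $w$, distance at least $w/4$ and size at least $2^{w/6}$. For this set of tags the window is separating. We have $\eps_0=1/160$, $K_0\le4w\le K$ and $\beta=1/|Y|$. Lemma~\ref{lem:hide} shows that $\Omega(2^{w/12})$ samples are needed.
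\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Theorem~\ref{thm:upper} bounds both complexities from above. Theorem~\ref{thm:lower} bounds the sample complexity from below. Applied at accuracy $2\eps$, it also bounds the representation complexity at accuracy $\eps$ from below. For $K\ge\eps^{-6}$ we have $\log\frac{K+2}{\eps}=O(\log K)$, and the first claim follows.

If $K(m)$ is bounded, Theorem~\ref{thm:upper} gives a polynomial bound. Otherwise $K(m)$ exceeds each fixed constant for infinitely many $m$, and the first claim rules out every fixed degree.

For one unit-demand buyer $s=1$, so $q$ depends only on $\eps$. If $K(m)=o(m)$, then $d=o(m)$ and $D_d=\sum_{j\le d}\binom mjq^j=2^{o(m)}$. So \eqref{eq:second} is $2^{o(m)}$. Otherwise $K(m)=\Omega(m)$ along an infinite sequence of $m$, and the second part of Theorem~\ref{thm:lower} applies.
\end{proof}

\begin{thebibliography}{99}
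\small

\bibitem{BBHM05} M.-F. Balcan, A. Blum, J. Hartline and Y. Mansour. Mechanism design via machine learning. FOCS 2005.

\bibitem{BBC24} S. Balseiro, O. Besbes and F. Castro. Mechanism design under approximate incentive compatibility. \emph{Operations Research}, 2024.

\bibitem{BH11} X. Bei and Z. Huang. Bayesian incentive compatibility via fractional assignments. SODA 2011.

\bibitem{BCD20} J. Brustle, Y. Cai and C. Daskalakis. Multi-item mechanisms without item-independence: learnability via robustness. EC 2020. arXiv:1911.02146.

\bibitem{CD22} Y. Cai and C. Daskalakis. Recommender systems meet mechanism design. EC 2022.

\bibitem{CKKL12} M. Cheraghchi, A. Klivans, P. Kothari and H. Lee. Submodular functions are noise stable. SODA 2012.

\bibitem{CGFS86} F. Chung, R. Graham, P. Frankl and J. Shearer. Some intersection theorems for ordered sets and graphs. \emph{J. Combin. Theory Ser. A}, 1986.

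\bibitem{CHPS12} D. Conlon, H. H\`an, Y. Person and M. Schacht. Weak quasi-randomness for uniform hypergraphs. \emph{Random Structures \& Algorithms}, 2012.

\bibitem{DW12} C. Daskalakis and S. M. Weinberg. Symmetries and optimal multi-dimensional mechanism design. EC 2012.

\bibitem{DL01} L. Devroye and G. Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.

\bibitem{DHN14} S. Dughmi, L. Han and N. Nisan. Sampling and representation complexity of revenue maximization. WINE 2014. arXiv:1402.4535.

\bibitem{ES12} G. Elek and B. Szegedy. A measure-theoretic approach to the theory of dense hypergraphs. \emph{Advances in Mathematics}, 2012.

\bibitem{FKV17} V. Feldman, P. Kothari and J. Vondr\'ak. Tight bounds on $\ell_1$ approximation and learning of self-bounding functions. ALT 2017.

\bibitem{FK99} A. Frieze and R. Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 1999.

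\bibitem{GW18} Y. Gonczarowski and S. M. Weinberg. The sample complexity of up-to-$\varepsilon$ multi-dimensional revenue maximization. FOCS 2018. arXiv:1808.02458.

\bibitem{HKM11} J. Hartline, R. Kleinberg and A. Malekian. Bayesian incentive compatibility via matchings. SODA 2011.

\bibitem{Hau95} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A}, 1995.

\bibitem{HMS26} R. Holzman, S. Moran and A. Shlimovich. Uniform laws of large numbers in product spaces. arXiv:2603.24493, 2026.

\bibitem{Kal05} O. Kallenberg. \emph{Probabilistic Symmetries and Invariance Principles}. Springer, 2005.

\bibitem{KMSSW19} P. Kothari, D. Mohan, A. Schvartzman, S. Singla and S. M. Weinberg. Approximation schemes for a unit-demand buyer with independent items via symmetries. FOCS 2019. arXiv:1905.05231.

\bibitem{LSX26} T. Lin, Y. Shi and H. Xie. Computing near-optimal auctions with linear-size menus. arXiv:2612.30903, 2026.

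\bibitem{Mye81} R. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 1981.

\bibitem{OD14} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{RW15} A. Rubinstein and S. M. Weinberg. Simple mechanisms for a subadditive buyer and applications to revenue monotonicity. EC 2015.

\bibitem{Tow17} H. Towsner. $\sigma$-algebras for quasirandom hypergraphs. \emph{Random Structures \& Algorithms}, 2017.

\bibitem{TTV09} L. Trevisan, M. Tulsiani and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC 2009.

\bibitem{Wat60} S. Watanabe. Information theoretical analysis of multivariate correlation. \emph{IBM Journal of Research and Development}, 1960.

\end{thebibliography}

\end{document}
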